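# EXISTENCE OF THE ε-DIRECTIONAL DERIVATIVE OF CONE-CONVEX FUNCTIONS WITHOUT ORDER-COMPLETENESS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which cone-convex functions $f:\Re^n\to\Re^p$ have an ε-directional derivative when the order is not complete. Let the cone be irreducible and symmetric, or smooth with $p\ge3$, or a member of a certain open dense set of cones with $p\ge4$. For one fixed nonzero ε in the cone, the derivative then exists at all points and in all directions if and only if $f$ is an affine map plus a real convex function times ε. For an arbitrary closed pointed solid cone, the functions whose derivative exists for every ε in the cone are also determined. Examples show that the first result fails for some indecomposable cones.

**Keywords** ε-directional derivative, Cone-convex function, Order-completeness, Anti-lattice, Cone-d.c. function.

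**2020 MR Subject Classification** 90C29, 46A40, 26B25.

## §1. Introduction

The ε-directional derivative is a standard tool of scalar convex analysis [1, 2], and it extends to operators with values in order-complete vector lattices [3]. Yin and Li [4] used it to obtain optimality conditions for cone-d.c. programming. For a $D$-convex function $f$ and a vector $\varepsilon\in D$, it is the order-infimum

$$f'_\varepsilon(x;v)=\inf_{t>0}\frac{f(x+tv)-f(x)+\varepsilon}{t}.\tag{1.1}$$

They assume that $(\Re^p,D)$ is order-complete. By Yudin's theorem [5], this makes $D$ a linear image of $\Re^p_+$, so the Lorentz and semidefinite orders are excluded.

For $\varepsilon=0$ the quotient is monotone and the assumption is unnecessary. That case has been studied even in infinite dimensions [6, 7]. For $\varepsilon\ne0$ the question seems to have been left untouched: given a cone, for which functions does (1.1) exist? Results on the necessity of order-completeness, such as [8], concern all functions at once and do not answer it.

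We prove that, for many cones, a single $\varepsilon\in D\setminus\{0\}$ is already decisive. The infimum exists for all $(x,v)$ if and only if

$$f(x)=A(x)+\varphi(x)\,\varepsilon,\qquad A\text{ affine},\quad \varphi:\Re^n\to\Re\text{ convex}.\tag{1.2}$$

This holds for all irreducible symmetric cones, for all smooth cones when $p\ge3$, and for an open dense set of cones when $p\ge4$. The last set contains polyhedral cones. No differentiability or growth condition is imposed on $f$.

The closest earlier results are anti-lattice theorems. Kadison [9] proved that two self-adjoint operators have an infimum only if they are comparable; see [10] for other ordered spaces. Günther and Klotz [11] extended this to countable weak-operator compact sets, and showed that neither condition can be omitted. The set in (1.1) is uncountable and unbounded. We show that, for the cones above, its infimum must nevertheless be attained, possibly at $t=\infty$. To pass from attainment to (1.2) we prove a scalar theorem: a convex function on the line is determined, up to an affine function, by the minimizing values of $t$ for one tolerance.

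Section 2 treats attainment. Section 3 proves (1.2). Section 4 deals with arbitrary cones, and gives consequences for cone-d.c. functions and examples.

## §2. Attainment of the ε-Directional Derivative

A *cone* $D\subset\Re^p$ always means a closed pointed convex cone with nonempty interior. We write $y\le_D z$ for $z-y\in D$, $D^\circ$ for the positive polar cone, and $\lambda y$ for the inner product. A function $f:\Re^n\to\Re^p$ is $D$-convex if $\lambda f$ is convex for every $\lambda\in D^\circ$. Fix $e\in\operatorname{int}D$ and put

$$K=\{\lambda\in D^\circ\mid \lambda e=1\},\qquad E=\text{the closure of the set of extreme points of }K.$$

Then $E$ spans $\Re^p$, and $y\in D$ if and only if $\lambda y\ge0$ for all $\lambda\in E$.

Let $f$ be $D$-convex and $\varepsilon\in D$. For a pair $(x,v)$ and $t>0$, put

$$r(t)=\frac{f(x+tv)-f(x)}t,\qquad q(t)=r(t)+\frac\varepsilon t .$$

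We say that $f'_\varepsilon(x;v)$ *exists* if $\{q(t)\mid t>0\}$ has a greatest lower bound in $\Re^p$. Since $r$ is $D$-nondecreasing, $f'_0(x;v)=r(0+)$ always exists. Until Section 4 we assume $\varepsilon\neq0$. For $\lambda\in D^\circ$ we write

$$\lambda q(\infty)=\lim_{t\to\infty}\lambda q(t)=\sup_{t>0}\lambda r(t)\in(-\infty,+\infty].$$

**Definition 2.1.** *A number $\tau\in(0,\infty]$ is an ideal step at $(x,v)$ if $q(\tau)\le_D q(t)$ for all $t>0$. For $\tau=\infty$, the limit $q(\infty)$ is required to exist in $\Re^p$. The cone $D$ has the step property if, for all $n,f,\varepsilon,x,v$, the existence of $f'_\varepsilon(x;v)$ implies that there is an ideal step.*

Equivalently, $\tau$ is an ideal step if it minimizes $\lambda q$ on $(0,\infty]$ for every $\lambda\in D^\circ$, or just for every $\lambda\in\operatorname{int}D^\circ$. In that case $f'_\varepsilon(x;v)=q(\tau)$.

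Let $\gamma(t)=f(x+tv)$ and

$$\eta(t\pm)=t^2r'(t\pm)=\gamma(0)-\gamma(t)+t\gamma'(t\pm).$$

By convexity, $0\le_D\eta(s+)\le_D\eta(t-)\le_D\eta(t+)$ for $0<s<t$.

**Lemma 2.1.** i) *A finite $\tau$ is an ideal step if and only if $\eta(\tau-)\le_D\varepsilon\le_D\eta(\tau+)$. The value $\infty$ is an ideal step if and only if $\eta(t+)\le_D\varepsilon$ for all $t$.*

ii) *If there is an ideal step, then $\varepsilon$ is comparable with every $\eta(t\pm)$.*

iii) *The set of pairs $(x,v)$ which have an ideal step is closed.*

**Proof.** The one-sided derivatives of $\lambda q$ are $\lambda(\eta(t\pm)-\varepsilon)/t^2$, and their numerators are nondecreasing. This gives i), and ii) follows from the monotonicity of $\eta$.

For iii), let $(x_k,v_k)\to(x,v)$, with quotients $r_k,q_k$ and ideal steps $\tau_k\to\tau\in[0,\infty]$. Fix $\lambda\in\operatorname{int}D^\circ$. Then $\lambda q_k(\tau_k)\le\lambda q_k(t)$ for every $t$. Since $\lambda r_k\ge\lambda f(x_k)-\lambda f(x_k-v_k)$ and $\lambda\varepsilon>0$, we have $\tau\ne0$.

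If $\tau<\infty$, we pass to the limit. If $\tau=\infty$, then $\lambda r_k(s)\le\lambda q_k(t)$ for fixed $s,t$ and large $k$. Hence $\lambda q(\infty)\le\lambda q(t)$. In both cases $\tau$ is an ideal step. ∎

The next lemma scalarizes the infimum. For bounded sets of operators such a statement is [11, Theorem 3.3]. The envelope argument used here is standard in Choquet theory [12].

**Lemma 2.2.** *Let $\psi(\lambda)=\inf_{t>0}\lambda q(t)$. Then $f'_\varepsilon(x;v)$ exists and equals $y$ if and only if $\lambda y=\psi(\lambda)$ for all $\lambda\in E$. In that case the $D$-convex curve*

$$g(t)=f(x+tv)-f(x)+\varepsilon-ty,\qquad t\ge0,\tag{2.1}$$

*takes its values in $D$, and for each $\lambda\in E$ the function $\lambda g$ has a zero or is nonincreasing.*

**Proof.** We first show that $\psi$ is continuous on $K$. It is finite and upper semicontinuous. Let $\lambda_k\to\lambda$ and $\lambda_kq(t_k)\le\psi(\lambda_k)+1/k$. Passing to a subsequence, assume $t_k\to\tau\in[0,\infty]$. We need $\liminf\lambda_kq(t_k)\ge\psi(\lambda)$.

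This is clear if $0<\tau<\infty$. If $\tau=\infty$, the lower limit is at least $\lambda r(s)$ for every $s$, hence at least $\lambda q(\infty)\ge\psi(\lambda)$. If $\tau=0$, we use

$$\lambda_kq(t_k)\ge\lambda_kr(0+)+\lambda_k\varepsilon/t_k.$$

The right side tends to $+\infty$ when $\lambda\varepsilon>0$. When $\lambda\varepsilon=0$, its lower limit is at least $\lambda r(0+)=\psi(\lambda)$. Thus $\psi$ is continuous.

A vector $z$ is a lower bound of $q$ exactly when $\lambda z\le\psi(\lambda)$ on $E$, or equivalently on $K$. So the stated condition is sufficient.

Conversely, let $y$ be the infimum, let $\lambda_0$ be an extreme point of $K$, and let $c<\psi(\lambda_0)$. The graph of $\psi$ over $K$ has a compact convex hull, whose only point above $\lambda_0$ is $(\lambda_0,\psi(\lambda_0))$. Hence some affine minorant of $\psi$ exceeds $c$ at $\lambda_0$. Every affine function on $K$ has the form $\lambda\mapsto\lambda z$. The corresponding $z$ is a lower bound, so $\lambda_0y\ge\lambda_0z>c$. Therefore $\lambda y=\psi(\lambda)$ at all extreme points, and by continuity on $E$.

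Finally, $g(t)=t(q(t)-y)\in D$ for $t>0$, and $g(0)=\varepsilon$. For $\lambda\in E$ we have $\inf_{t>0}\lambda g(t)/t=0$. If $\lambda g$ has no zero on $[0,\infty)$, this infimum is approached as $t\to\infty$. The convex function $\lambda g$ is then nonincreasing. ∎

If the curve (2.1) has a zero, that zero is an ideal step. If it is bounded, then $\infty$ is an ideal step. A topological condition forces one of these alternatives.

**Definition 2.2.** *A set $H\subset K$ is cohesive if $H\setminus d^\perp$ is nonempty and connected for every $d\in D\setminus\{0\}$.*

**Lemma 2.3.** *Let $I$ be $[0,1]$ or $[0,\infty)$, let $g:I\to D\setminus\{0\}$ be continuous and $D$-convex, and let $H$ be cohesive. Suppose that, for each $\lambda\in H$, the function $\lambda g$ has a zero or is nonincreasing. Then $\lambda g$ is nonincreasing for every $\lambda\in H$.*

**Proof.** For $t\in I$ put

$$P_t=\{\lambda\in H\mid\lambda g\text{ has a zero in }[0,t]\},\qquad N_t=\{\lambda\in H\mid\lambda g\text{ is nonincreasing on }[0,t]\}.$$

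Both sets are closed in $H$. A nonnegative convex function is nonincreasing up to any of its zeros. Hence

$$P_t\cup N_t=H,\qquad P_t\cap N_t=H\cap g(t)^\perp .$$

Since $H\setminus g(t)^\perp$ is nonempty and connected, exactly one of the equalities $P_t=H$ and $N_t=H$ holds. Each of them holds on a closed subset of $I$, and $N_0=H$. As $I$ is connected, $N_t=H$ for all $t$. ∎

We call $D$ *smooth* if it has only one supporting hyperplane at each nonzero boundary point. A cone is *symmetric* if it is homogeneous and self-dual. The irreducible symmetric cones are the half-line, the Lorentz cones with $p\ge3$, the cones of positive semidefinite Hermitian matrices over the reals, complex numbers or quaternions, and the $3\times3$ octonionic cone [13].

**Theorem 2.1 (Attainment).** *If $E$ is cohesive, then $D$ has the step property. This applies to every smooth cone with $p\ge3$ and to every irreducible symmetric cone.*

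**Proof.** Suppose that the curve (2.1) has no zero. By Lemmas 2.2 and 2.3, $\lambda g$ is nonnegative and nonincreasing for all $\lambda\in E$. So $g$ is bounded, and the first assertion follows.

If $D$ is smooth, then $K$ is strictly convex, $E$ is a topological sphere of dimension $p-2$, and $E\cap d^\perp$ has at most one point. Thus $E$ is cohesive for $p\ge3$. This covers the Lorentz cones.

For a matrix cone, $E$ is the projective space of rank-one projections, and $E\cap d^\perp$ is empty or a proper projective subspace. Outside the real case, such a subspace has real codimension at least two. In the real case its complement is also connected, because the two sides of a hyperplane are identified by $\xi\mapsto-\xi$. The half-line is trivial. ∎

For these cones, Lemma 2.1 i) therefore lists all $\varepsilon\ne0$ for which $f'_\varepsilon(x;v)$ exists.

When $p\ge2$, the set $E$ of a polyhedral cone is never cohesive. The step property may hold nevertheless. We measure the distance of two cones by the Hausdorff distance of their intersections with the unit ball.

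**Theorem 2.2 (Stability of Attainment).** *Let $D$ be a smooth cone with $p\ge4$, or an irreducible symmetric cone not isomorphic to a cone of real positive semidefinite matrices. Then all cones in a neighbourhood of $D$ have the step property. Consequently, for $p\ge4$ the step property holds on an open dense set of cones.*

**Proof.** The descriptions of $E$ in the preceding proof give two facts.

(a) Every hyperplane section of $E$ is nowhere dense in $E$. This follows from strict convexity in the smooth case. In the matrix case, $E$ is a connected analytic manifold which spans $\Re^p$.

(b) $E$ is a manifold, and each of its nonempty connected open subsets is cohesive. Indeed, $E\cap d^\perp$ is empty or a closed submanifold of codimension at least two.

Suppose that $D_k\to D$ and that no $D_k$ has the step property. For large $k$ we have $e\in\operatorname{int}D_k$, and the corresponding bases $K_k$ converge to $K$. Along a subsequence the sets $E_k$ converge to a compact set whose convex hull is $K$, and which therefore contains $E$. So every point of $E$ is a limit of points of $E_k$.

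For each $k$ there is a curve $g_k$ as in Lemma 2.2 which has no zero and is unbounded. For $\lambda\in E_k$ let $\tau_k(\lambda)$ be the least zero of $\lambda g_k$, or $\infty$ if there is none. The function $\lambda g_k$ is nonincreasing before $\tau_k(\lambda)$ and nondecreasing after it.

i) *Rescaling.* By (a), choose $\lambda^1,\dots,\lambda^{4p-1}\in E$ such that any $p$ of them are linearly independent. Choose $\lambda^j_k\in E_k$ with $\lambda_k^j\to\lambda^j$. After passing to a subsequence and renumbering, the same independence holds for each $k$, and $\tau_k(\lambda_k^j)$ is nondecreasing in $j$. Put

$$a_k=\tau_k(\lambda_k^p),\qquad b_k=\tau_k(\lambda_k^{3p}).$$

We have $b_k<\infty$, since otherwise the last $p$ functionals would be bounded on $g_k$. We have $a_k<b_k$, since otherwise $p$ independent functionals would vanish at $g_k(a_k)$. Define

$$h_k(s)=\frac{g_k(a_k+s(b_k-a_k))}{\|g_k(a_k)\|},\qquad 0\le s\le1 .$$

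The nonnegative convex function $\lambda_k^jh_k$ is nondecreasing for $j\le p$, is nonincreasing for $j\ge3p$, and has a zero for $p<j<3p$.

ii) *Compactness.* The first $p$ functionals and the last $p$ functionals form two bases, and these converge to bases. The inequalities

$$\begin{aligned}
0\le\lambda_k^jh_k(s)&\le\lambda_k^jh_k(0) &&(j\ge3p),\\
0\le\lambda_k^jh_k'(0+)&\le\lambda_k^jh_k(1) &&(j\le p),\\
\lambda_k^jh_k'(0+)\le\lambda_k^jh_k'(s+)&\le0 &&(j\ge3p,\ s<1)
\end{aligned}$$

therefore bound, in turn, $h_k(s)$, $h_k'(0+)$ and $h_k'(s+)$, uniformly in $k$ and $s$. So a subsequence converges uniformly to a continuous $D$-convex curve $h:[0,1]\to D$ with $\|h(0)\|=1$.

This curve has no zero. Indeed, $h(s)=0$ would give $\lambda^jh(0)=0$ for all $j\le p$. Moreover, for every $\lambda\in E$ the function $\lambda h$ is monotone or has a zero, because this alternative passes to uniform limits.

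iii) *Contradiction.* Each of the $2p-1$ functions $\lambda^jh$ with $p<j<3p$ has a zero. Each of $h(0)$ and $h(1)$ is annihilated by at most $p-1$ of the $\lambda^j$. Hence one of these functions is positive at $0$ and $1$ and vanishes at some $s_0$. The open set

$$\{\lambda\in E\mid\lambda h(s_0)<\min(\lambda h(0),\lambda h(1))\}$$

is thus nonempty. By (b) it contains a cohesive set $H$. For $\lambda\in H$ the function $\lambda h$ is not monotone, so it has a zero. This contradicts Lemma 2.3.

The last assertion follows because every base $K$ can be approximated by strictly convex bodies, so that smooth cones are dense. ∎

Polyhedral cones are dense as well, so the open set in Theorem 2.2 contains polyhedral cones.

## §3. Existence Condition for a Single Tolerance

We begin with the scalar theorem. Its last step is the maximum principle familiar from converses of the mean value theorem for harmonic functions [14].

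**Theorem 3.1.** *Let $\varphi_1,\varphi_2:\Re\to\Re$ be convex. Suppose that, for every $x\in\Re$ and $v=\pm1$, the two functions*

$$t\mapsto\frac{\varphi_i(x+tv)-\varphi_i(x)+1}{t},\qquad i=1,2,$$

*have a common minimizer in $(0,\infty]$. Then $\varphi_1-\varphi_2$ is affine.*

**Proof.** For $u\in\Re$ and a sign $\sigma$, put

$$b_i(x)=\varphi_i(x)-\varphi_i(u)-\varphi_i'(u\sigma)(x-u),$$

where $\varphi_i'(u\sigma)$ is the one-sided derivative. The set $\{x\mid b_i(x)\le1\}$ is an interval with endpoints $\alpha_i<u<\beta_i$, possibly infinite. In its interior $b_i<1$, since $b_i$ is convex and $b_i(u)=0$.

i) *The two intervals coincide.* Apply Lemma 2.1 ii) to $(\varphi_1,\varphi_2)$, the cone $\Re^2_+$ and $\varepsilon=(1,1)$. It shows that $(b_1(x),b_2(x))$ is comparable with $(1,1)$ for every $x\ne u$. If $\alpha_1<\alpha_2$, a point between them would satisfy $b_1(x)<1<b_2(x)$, which is impossible. The other cases are the same.

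Denote the common endpoints by $\alpha(u,\sigma)$ and $\beta(u,\sigma)$. Order the pairs $(u,\sigma)$ lexicographically, with $-$ before $+$. As the pair increases, the value of the tangent line decreases at points to the left of $u$ and increases at points to the right. Hence $\alpha$ and $\beta$ are nondecreasing.

ii) *A mean value property.* Let $h=\varphi_1-\varphi_2$. If $\alpha=\alpha(u,\sigma)$ is finite, then $b_1(\alpha)=b_2(\alpha)=1$. Subtraction gives

$$h'(u\sigma)=\frac1{u-\alpha}\int_\alpha^uh'(s)\,ds.\tag{3.1}$$

If $\alpha=-\infty$, then $b_i$ is convex and bounded on $(-\infty,u]$, hence nondecreasing there, hence zero there. In this case $h'=h'(u\sigma)$ on $(-\infty,u)$. The same statements hold to the right of $u$, with $\beta$ in place of $\alpha$.

iii) *The derivative of $h$ has a global maximum.* If $\alpha(u,-)=-\infty$ for all $u$, or $\beta(u,+)=\infty$ for all $u$, then both $\varphi_i$ are affine by ii). So assume that $\alpha(u_0,-)$ and $\beta(u_1,+)$ are finite for some $u_0,u_1$. Let $J$ be the closed segment joining $u_0$ and $u_1$.

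The function $m(u)=\max\{h'(u-),h'(u+)\}$ is upper semicontinuous. Let $I$ be any compact interval containing $J$, $\alpha(u_0,-)$ and $\beta(u_1,+)$, and put $M=\max_Im$.

Suppose that $M$ is attained in $I\cap[u_0,\infty)$, and let $u$ be the least such point. Choose $\sigma$ with $h'(u\sigma)=M$. By the monotonicity of $\alpha$, the interval $[\alpha(u,\sigma),u]$ lies in $I$. Then (3.1) forces $h'=M$ in the interior of that interval. By the choice of $u$, we get $u=u_0$.

Likewise, if $M$ is attained in $I\cap(-\infty,u_1]$, then it is attained at $u_1$. In every case $M=\max_Jm$. Thus $M$ does not depend on $I$, and it is the maximum of $m$ on $\Re$.

The nonempty set $\{m=M\}$ is closed by semicontinuity. It is open by ii), applied on both sides of each of its points. Hence it is $\Re$, and $h$ is affine. ∎

**Theorem 3.2.** *Let $D$ be any cone, $f:\Re^n\to\Re^p$ a $D$-convex function and $\varepsilon\in D\setminus\{0\}$. Ideal steps exist for a dense set of pairs $(x,v)$ if and only if $f$ has the form* (1.2). *In that case they exist for all pairs.*

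**Proof.** By Lemma 2.1 iii), ideal steps on a dense set give ideal steps for all pairs. Let

$$L=\{\lambda\in\operatorname{int}D^\circ\mid\lambda\varepsilon=1\},$$

and fix $\lambda_0\in L$. For $\lambda\in L$, Theorem 3.1 shows that $\lambda f-\lambda_0f$ is affine on every line, hence affine. Put $\varphi=\lambda_0f$ and $A=f-\varphi\varepsilon$. Then $\lambda A$ is affine for all $\lambda\in L$. Since $L$ spans $\Re^p$, the map $A$ is affine.

Conversely, (1.2) gives

$$q(t)=A(v)-A(0)+\frac{\varphi(x+tv)-\varphi(x)+1}{t}\,\varepsilon .$$

The scalar quotient tends to $+\infty$ as $t\to0$, so it has a minimizer in $(0,\infty]$. This minimizer is an ideal step. ∎

Theorems 2.1, 2.2 and 3.2 now give the main result.

**Theorem 3.3 (Necessary and Sufficient Condition for One Tolerance).** *Let $D$ have the step property. In particular, $D$ may be any irreducible symmetric cone, any smooth cone with $p\ge3$, or any cone in the open dense set of Theorem 2.2 when $p\ge4$. For a $D$-convex function $f:\Re^n\to\Re^p$ and a fixed $\varepsilon\in D\setminus\{0\}$, the following are equivalent:*

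i) *$f'_\varepsilon(x;v)$ exists for all $(x,v)$;*

ii) *$f'_\varepsilon(x;v)$ exists for a dense set of pairs $(x,v)$;*

iii) *$f=A+\varphi\varepsilon$, where $A$ is affine and $\varphi:\Re^n\to\Re$ is convex.*

If $f$ is not affine, then iii) determines the line through $\varepsilon$. This yields the following corollary.

**Corollary 3.1.** *Let $D$ have the step property. If $f'_\varepsilon$ exists everywhere for two linearly independent vectors $\varepsilon\in D$, then $f$ is affine.*

## §4. Arbitrary Cones and Cone-D.C. Functions

Every cone is a direct sum $D=D_1\oplus\cdots\oplus D_m$ of indecomposable cones, with $\Re^p=Y_1\oplus\cdots\oplus Y_m$. Let $f_j$ and $\varepsilon_j$ denote the components in $Y_j$. The order is the product order, so (1.1) exists if and only if it exists in each component. It always exists in a component with $\dim Y_j=1$ or $\varepsilon_j=0$. Theorem 3.3 therefore settles all symmetric cones, reducible or not.

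**Corollary 4.1.** *Let $D$ be symmetric, $f$ be $D$-convex and $\varepsilon\in D$. Then $f'_\varepsilon$ exists everywhere if and only if $f_j=A_j+\varphi_j\varepsilon_j$, with $A_j$ affine and $\varphi_j$ real convex, for each $j$ such that $\dim Y_j\ge2$ and $\varepsilon_j\ne0$.*

For a general indecomposable cone, attainment survives for almost every tolerance. The eigenvector argument in the proof is that of Loewy and Schneider [15].

**Theorem 4.1.** *Let $D$ be indecomposable, and fix a $D$-convex function $f$ and a pair $(x,v)$. For Lebesgue almost every $\varepsilon\in D$, the existence of $f'_\varepsilon(x;v)$ implies that there is an ideal step.*

**Proof.** For $\lambda\in E$, the function

$$\psi_\lambda(s)=\inf_{t>0}\,(\lambda r(t)+s/t)$$

is finite and concave on $(0,\infty)$. Choose a basis $\lambda_1,\dots,\lambda_p$ in $E$, and a countable dense set $\Lambda\subset E$ containing it. By Lemma 2.2, the set $\Omega$ of those $\varepsilon\in\operatorname{int}D$ for which the derivative exists is defined by the equations

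$$\psi_\lambda(\lambda\varepsilon)=\sum_ic_i\psi_{\lambda_i}(\lambda_i\varepsilon),\qquad\lambda=\sum_ic_i\lambda_i\in E.\tag{4.1}$$

In particular, $\Omega$ is measurable.

Almost every $\varepsilon\in\Omega$ is a density point of $\Omega$ at which both sides of (4.1) are differentiable for all $\lambda\in\Lambda$. At such a point their gradients agree. Define a linear map $M$ by $M\lambda_i=\psi'_{\lambda_i}(\lambda_i\varepsilon)\lambda_i$. Then

$$M\lambda=\psi_\lambda'(\lambda\varepsilon)\lambda\qquad(\lambda\in\Lambda).$$

So $E$ lies in the union of the eigenspaces of $M$, and $D^\circ$ is the direct sum of its intersections with them. Since $D$ is indecomposable, $M=\mu I$ for some $\mu$.

Let $\tau_i\in(0,\infty]$ minimize $\lambda_iq$. The function $s\mapsto\lambda_ir(\tau_i)+s/\tau_i$, read as the constant $\lambda_iq(\infty)$ if $\tau_i=\infty$, is an affine majorant of $\psi_{\lambda_i}$. It touches $\psi_{\lambda_i}$ at $\lambda_i\varepsilon$, so $1/\tau_i=\mu$. Thus all $\tau_i$ equal one number $\tau$. By Lemma 2.2, $\lambda_iq(\tau)=\lambda_if'_\varepsilon(x;v)$ for all $i$. Hence $\tau$ is an ideal step. ∎

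**Theorem 4.2 (Necessary and Sufficient Condition for All Tolerances).** *Let $D$ be any cone and let $f:\Re^n\to\Re^p$ be $D$-convex.*

i) *For a fixed pair $(x,v)$, the derivative $f'_\varepsilon(x;v)$ exists for all $\varepsilon\in D$ if and only if $t\mapsto f_j(x+tv)$ is affine on $[0,\infty)$ for each $j$ with $\dim Y_j\ge2$.*

ii) *If some $f_j$ with $\dim Y_j\ge2$ is not affine, then the set of $\varepsilon\in D$ for which $f'_\varepsilon$ exists everywhere has Lebesgue measure zero.*

**Proof.** We may assume that $D$ is indecomposable and $p\ge2$.

i) If $f$ is affine on the ray, then $r$ is constant, and this constant is the infimum. Otherwise $\eta=\eta(t_0+)\ne0$ for some $t_0$.

Choose $\varepsilon^0\in\operatorname{int}D$ not proportional to $\eta$. The ratio $\lambda\varepsilon^0/\lambda\eta$ is not constant on $\operatorname{int}D^\circ$. After rescaling $\varepsilon^0$, it takes values both above and below $1$. All $\varepsilon$ near $\varepsilon^0$ are then incomparable with $\eta$, and by Lemma 2.1 ii) they have no ideal step. By Theorem 4.1, the derivative fails to exist for almost all of them.

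ii) Apply Theorem 4.1 to a countable dense set of pairs $(x,v)$. For almost every $\varepsilon$ such that $f'_\varepsilon$ exists everywhere, Theorem 3.2 gives $f=A+\varphi\varepsilon$. Since $f$ is not affine, these $\varepsilon$ lie on one line. ∎

The sufficient condition for efficiency in [4, Theorem 3.4] uses the ε-directional derivatives of both parts of a $D$-d.c. function, for all $\varepsilon\in D$ and all directions at a point $x^0$. Theorems 4.2 and 3.3 show when such data are available. They also show that, under the step property, changing the decomposition helps only for objectives that are affine modulo the line through ε.

**Corollary 4.2.** i) *For any cone $D$ and $D$-convex $f$, the derivatives $f'_\varepsilon(x^0;v)$ exist for all $\varepsilon\in D$ and all $v$ if and only if $f_j(x^0+\cdot)-f_j(x^0)$ is $D_j$-sublinear for each $j$ with $\dim Y_j\ge2$.*

ii) *Let $D$ have the step property and let $\varepsilon\in D\setminus\{0\}$. A function $F:\Re^n\to\Re^p$ is a difference of two $D$-convex functions whose ε-directional derivatives exist everywhere if and only if $F=A+\theta\varepsilon$, with $A$ affine and $\theta$ a real d.c. function.*

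We end with three examples concerning the hypotheses on the cone.

**Example 4.1.** Let $D=\{y\in\Re^3\mid |y_1|\le y_3,\ |y_2|\le y_3\}$, which is indecomposable. With $e=(0,0,1)$, the set $E$ consists of the four functionals $y_3\pm y_1$ and $y_3\pm y_2$. For $f(x)=x^2e$ we have

$$\psi(\lambda)=2xv+2|v|\sqrt{\lambda\varepsilon}.$$

By Lemma 2.2, $f'_\varepsilon$ exists everywhere if and only if

$$\sqrt{\varepsilon_3+\varepsilon_1}+\sqrt{\varepsilon_3-\varepsilon_1}=\sqrt{\varepsilon_3+\varepsilon_2}+\sqrt{\varepsilon_3-\varepsilon_2},$$

that is, $|\varepsilon_1|=|\varepsilon_2|$. So indecomposability is not enough for Theorem 3.3, and the null set in Theorem 4.2 ii) can have dimension $p-1$.

**Example 4.2.** Let $k\ge2$. Take finitely many nonzero vectors $\xi_i\in\Re^k$ such that the matrices $\xi_i\xi_i^T$ span the symmetric matrices, and put

$$D=\{Y=Y^T\mid\xi_i^TY\xi_i\ge0\text{ for all }i\}.$$

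Such cones come arbitrarily close to the real semidefinite cone. Choose $u$ with $u^T\xi_i\ne0$ for all $i$. Choose $w$ near $u$ and not proportional to it, so that $(u^T\xi_i)(w^T\xi_i)>0$ for all $i$. For $f(x)=x^2uu^T$ and $\varepsilon=ww^T$, Lemma 2.2 gives

$$f'_\varepsilon(x;v)=2xv\,uu^T+|v|(uw^T+wu^T),$$

although $f$ is not of the form (1.2). Thus the real semidefinite cones with $k\geq2$ must be excluded from Theorem 2.2. The conclusion of Theorem 3.3 holds for them but is lost under arbitrarily small perturbations. For the complex semidefinite cones with $k\ge2$ it persists.

**Example 4.3.** Let $D\subset\Re^3$ be any polyhedral cone and let $\lambda_0\in E$. Let $d_1,d_2$ generate the facet $D\cap\lambda_0^\perp$. The edges of the unbounded polygon $\{y\in D\mid\lambda_0y=1\}$ lie on the other facets, one on each. Their successive directions are $-(1-c)d_1+cd_2$, with $c$ increasing from $0$ to $1$.

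Let $f:\Re\to\Re^3$ traverse the boundary of the polygon with these velocities, passing the first vertex at a positive time. Then $f$ is $D$-convex. For $\varepsilon=f(0)$, $x=0$ and $v=1$, we have $q(t)=f(t)/t$ and $\psi=0$ on $E$. So $f'_\varepsilon(0;1)=0$. However, $q(t)\ne0$ for all $t$ and $q(\infty)=d_2$, so there is no ideal step.

Hence no polyhedral cone in $\Re^3$ has the step property, and the bound $p\ge4$ in Theorem 2.2 cannot be lowered.

For indecomposable cones without the step property, the classification for one fixed tolerance remains open. Examples 4.1 and 4.2 show that it can differ from (1.2).
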